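# Gaussian Infinitely Many-Armed Bandits: An Unknown Reservoir Costs Only a Constant Factor on Most Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pure exploration when arm means are drawn from an arbitrary, possibly unbounded, reservoir and rewards have Gaussian noise of known variance. Existing distribution-free guarantees lose logarithmic factors at every horizon. We show that such a loss is needed only rarely.

For a fixed tolerance $\delta$, we give one anytime algorithm with the following property. For every reservoir and most horizons $t$, after $Lt$ pulls its probability of recommending a top-$\eta$ arm is, for every $\eta$, at most $\delta$ below that of the best $t$-pull strategy that knows the reservoir. On a logarithmic time scale, the exceptional horizons form a fraction $O_\delta(\log^2(eL)/L)$. Tuned to a given $L$, the algorithm achieves $O_\delta(1/L)$, and for $\delta\le1/4$ no algorithm improves on this order. We also determine the sample complexity of every known reservoir at fixed confidence, up to constant factors in budget and rank. It is given by a rank-corrected form of gap entropy.

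## 1 Introduction

A learner who searches an unlimited supply of arms must decide how many of them to examine. With too few, no good arm is present. With too many, the good arms cannot be told apart from the others. The right number depends on the unknown distribution of the means. The usual remedy is to try every order of magnitude in parallel, which wastes a logarithmic factor of the budget. We ask how often this waste is necessary.

We use the rank formulation of Pilliat [15]. The arms $a=1,2,\dots$ have independent ranks $\gamma(a)$, uniform on $(0,1]$. The rewards of arm $a$ are
$$X_{a,i}=\lambda_{\gamma(a)}+\varepsilon_{a,i},\qquad i\ge1 .$$
Here $\lambda:(0,1]\to\mathbb R$ is any nonincreasing function, called the *reservoir*. Except in Corollary 4.3, the $\varepsilon_{a,i}$ are independent $\mathcal N(0,\zeta^2)$ variables. The noise level $\zeta>0$ is known. At each step $t$, a possibly randomized strategy pulls one arm and then recommends an arm $\hat r_t$. An arm is *top-$\eta$* if its rank is at most $\eta$.

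Our benchmark is
$$V_t(\eta)=\sup\ \mathbb P\big(\gamma(\hat r_t)\le\eta\big),$$
where the supremum is over all strategies, including those designed for the given $\lambda$, $\eta$ and $t$.

**Definition 1 (price of adaptation).** Fix a strategy, a reservoir and $\delta\in(0,1)$. The *price* at horizon $t$ is
$$\Pi_\delta(t)=\inf\Big\{L\ge1:\ \mathbb P\big(\gamma(\hat r_{t'})\le\eta\big)\ge V_t(\eta)-\delta\ \text{ for all }\eta\in(0,1]\text{ and all }t'\ge Lt\Big\}.$$

The definition allows no slack in the rank or in the reward. We measure sets of horizons with the weights $1/t$, so that every doubling of the budget counts about equally.

### 1.1 Related Work

Carpentier and Valko [3] obtained the minimax simple regret for bounded reservoirs with a polynomial tail, up to constant or polylogarithmic factors depending on the exponent. For general instances, Hyperband [14] and the bracketing algorithms of Katz-Samuels and Jamieson [13] and Zhao et al. [17] divide the budget among subsets of all sizes. The preprint [2] states upper and lower bounds for general reservoirs up to polylogarithmic factors. When an unknown fraction of the arms is optimal, the adaptive bounds of Jamieson et al. [11] and de Heide et al. [6] lose a logarithmic factor. Gong and Sellke [10] focus on the complementary regime of vanishing error probability.

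The closest work is [15]. It introduces the rank-corrected inverse squared gap and an associated complexity,
$$G(\rho,\nu)=\frac{\zeta^2\nu}{\rho(\lambda_\rho-\lambda_\nu)^2}\vee\frac1\rho,\qquad S(\eta)=\inf_{\rho<\eta}\sup_{\nu\ge\eta}G(\rho,\nu).$$
Its algorithm OSE draws the *scope*, meaning the number of arms under consideration, log-uniformly between $1$ and $t$. Under sub-Gaussian noise, with probability $1-\delta$, it recommends top-$\eta$ arms at all times $t\gtrsim S(\eta)\log^4(t/\delta)$. That paper proves no matching lower bound for general reservoirs, and conjectures that its new Beta and Pareto regimes are nearly optimal.

We also build on work for finitely many arms. Gap entropy was introduced by Chen and Li [4] and developed by Chen, Li and Qiao [5]. The gap-entropy conjecture was proved by Aronow, Kallus and Lopatto [1]; see also Yao, Zhao and Zhou [16]. Those lower bounds apply to algorithms that identify the best arm on *every* instance. Ours must apply to a strategy tailored to one reservoir, which may discard most of the good arms it meets.

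### 1.2 Contributions

First, we show that the price of adaptation is bounded on most time scales, uniformly over all reservoirs (Theorem 2.1). No regularity or tail assumption is made. To our knowledge, no constant-factor comparison with the optimal informed strategy was previously available for general reservoirs.

Second, we determine how often a large price must be paid. For fixed $\delta\le1/4$, the minimax fraction of time scales with price above $L$ is of order $1/L$ (Theorems 2.1 and 2.2).

Third, we characterize the benchmark for every reservoir, up to constant factors in budget and rank (Theorem 2.3). For Gaussian noise this confirms the transitions conjectured in [15], up to constants depending on the tail exponent.

The results are meant for fixed $\delta$: the constants are polynomial in $1/\delta$, and we have not optimized them. Unlike the guarantee in [15], our probability statements hold at each time separately.

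### 1.3 Technical Overview

The best achievable rank is nonincreasing in $t$ and at least of order $1/t$. Its logarithm therefore has total variation $O(\log T)$ up to time $T$. On average, the right scope grows by a bounded factor each time the budget doubles.

Our algorithm locates the right scope for small budgets, where this is cheap, and follows it as the budget grows. The window it searches narrows as the tests become more expensive. It falls behind only just after a large jump of the optimal rank, and large jumps are rare.

This plan requires that any informed strategy can be replaced, at constant cost, by a search for the best arm within a single scope. To prove it, we study the probability that an arm of mean $\theta$ receives $4^k$ pulls. After a geometric smoothing in $k$, the logarithm of this probability is $O(2^k)$-Lipschitz in $\theta$, for every strategy. This estimate drives both of our lower bounds.

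## 2 Main Results

Throughout, $c$ and $C$ denote positive numerical constants, and $C_\delta$ depends only on $\delta$. They may change from line to line. We write $|I|$ for the Lebesgue measure of a set of ranks. The algorithm $\mathbf{TSE}$ is defined in Section 3.

**Theorem 2.1.** *Fix $\delta\in(0,1)$ and $L_0\ge1$. The algorithm $\mathbf{TSE}$, whose only inputs are $\zeta$, $\delta$ and $L_0$, satisfies*
$$\sum_{t\le T}\frac{\mathbf 1\{\Pi_\delta(t)>L\}}{t}\ \le\ C_\delta\,\frac{(1+|\log(L/L_0)|)^2}{L}\,\log(eT)\tag{1}$$
*for every reservoir, every $T\ge1$ and every $L\ge1$.*

The default choice $L_0=1$ gives a fraction $C_\delta\log^2(eL)/L$ for all $L$ at once. The choice $L_0=L$ gives $C_\delta/L$, which cannot be improved.

**Theorem 2.2.** *Let $\delta\le1/4$. For every strategy and every $L\ge1$, there is a reservoir with values in $[0,\zeta]$ such that*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{\mathbf 1\{\Pi_\delta(t)>L\}}{t}\ \ge\ \frac cL .$$

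We leave open whether one algorithm attains the order $1/L$ for all $L$ simultaneously.

We now describe the benchmark. For a finite nonnegative sequence $w$, let
$$\Phi(w)=\inf\Big\{\sum_kw_k\log\frac e{q_k}:\ q_k>0,\ \sum_kq_k\le1\Big\}.$$
If $H=\sum_kw_k>0$, then $\Phi(w)=H(1+\mathrm{Ent}(w/H))$, where $\mathrm{Ent}$ is Shannon entropy. For a rank $\rho$, put
$$\nu_0(\rho)=1,\qquad \nu_k(\rho)=\big|\{v:\lambda_v\ge\lambda_\rho-\zeta2^{-k}\}\big|\quad(k\ge1),\qquad G_k(\rho)=\frac{4^k\nu_k(\rho)}{\rho}.$$

**Definition 2 (rank-corrected gap entropy).** For $\rho\in(0,1]$, an integer $J\ge0$ and $\eta>0$, let
$$\Psi_J(\rho)=\Phi\big(G_0(\rho),\dots,G_J(\rho)\big),\qquad S^\sharp(\eta)=\inf\{\Psi_J(\rho):\ \nu_J(\rho)\le\eta\},$$
with $\inf\emptyset=\infty$.

The $G_k$ are dyadic versions of $G(\rho,\nu)$. Where $S$ takes their maximum, $S^\sharp$ takes their sum with an entropy correction.

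**Theorem 2.3.** *For every reservoir, $\eta\in(0,1]$, $\delta\in(0,1)$ and $t\ge1$:*

1. *if $t\ge C_\delta S^\sharp(\eta)$, then $V_t(\eta)\ge1-\delta$;*
2. *if $V_t(\eta)>\delta$, then $S^\sharp(C\eta/\delta)\le Ct/\delta$.*

Let $\eta^\circ_t=\inf\{\eta:V_t(\eta)\ge1/2\}$ be the optimal median rank, and let $\eta^\sharp_t=1\wedge\inf\{\eta:S^\sharp(\eta)\le t\}$. Theorem 2.3 gives
$$c\,\eta^\sharp_{Ct}\le\eta^\circ_t\le\eta^\sharp_{t/C}.\tag{2}$$
The three theorems are proved in Appendix A.

## 3 Algorithms

In this section and in the appendices we divide all rewards by $\zeta$, so that $\zeta=1$. We set
$$\epsilon=\delta/400,\qquad R=\log(1/\epsilon).$$

**Two tournaments.** Consider an ordered list of items, each producing independent samples, together with an accuracy $\xi\le1$ and an error probability $\beta$. In round $i=1,2,\dots$, consecutive survivors are paired, and an unpaired item advances. Fresh samples estimate the mean of each paired item within $\xi_i=\xi(3/4)^i/6$, with failure probability at most $\beta2^{-i-2}$. The rounds continue until one item remains.

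- $\mathrm{Best}(\xi,\beta)$ keeps the item with the larger estimate in each pair, and returns the last survivor.
- $\mathrm{Last}(\xi,\beta)$ keeps the later item if its estimate is at most $\xi+2\sum_{i'<i}\xi_{i'}+\xi_i$, and the earlier item otherwise. It then estimates the last survivor afresh within $\xi$, with failure probability at most $\beta/2$. It returns that item if the estimate is at most $3\xi$, and returns nothing otherwise.

Tournaments with increasing precision go back to Feige et al. [9]; see also [7, 8].

**Screening a scope.** The next routine reduces $K$ arms to a short list, or aborts if this is too expensive. Elimination against an approximately best arm is due to Karnin et al. [12]. Giving each stage an error probability proportional to its share of the budget comes from [5], and is also used in [1].

> **Algorithm 1: $\mathrm{Screen}(K,J,B)$**
>
> Let $\mathcal A_0$ consist of $K$ fresh arms. For $k=0,\dots,J$:
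>
> 1. Set $w_k=4^k\,\#\mathcal A_k$ and $\beta_k=\epsilon\min(1,w_k/B)$. If $\sum_{i\le k}w_i\log(e/\beta_i)>B$, **abort**.
> 2. Choose a leader $\ell_k$ by applying $\mathrm{Best}(2^{-k}/16,\beta_k)$ to $\mathcal A_k$.
> 3. Pull each $a\in\mathcal A_k$ another $\lceil512\cdot4^k\log(2/\beta_k)\rceil$ times. Let $\overline X_a$ be the average of these rewards.
> 4. Set $\mathcal A_{k+1}=\{a\in\mathcal A_k:\overline X_a\ge\overline X_{\ell_k}-2^{-k}/4\}$.
>
> Return the list $\mathcal A_{J+1}$ and the leader $\ell_J$.

**Tracking the scope.** Aborting is observable, so the learner can test whether a scope is affordable. Let $b=C_1C_2R^2/\epsilon^2$, with the numerical constants $C_1$ of Proposition A.5 and $C_2$ of Lemma A.3. Define
$$l_0=\lfloor\log_4L_0\rfloor,\qquad\omega_l=(1+|l-l_0|)^{-2},\qquad W_l=\lfloor\omega_l4^l\rfloor .$$

> **Algorithm 2: Tracked Scope Exploration ($\mathbf{TSE}$)**
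>
> For epochs $n=0,1,2,\dots$:
>
> 1. Set $(\hat\jmath,\hat s)=(0,0)$.
> 2. For each $s=0,\dots,n$ with $W_{n-s}\ge1$, apply $\mathrm{Last}(4\epsilon,\epsilon\omega_{n-s})$ to the items $j=\hat\jmath+1,\dots,\hat\jmath+W_{n-s}$. A sample of item $j$ is the indicator that a fresh run of $\mathrm{Screen}(4^j,s,b4^s)$ aborts. If an item $j$ is returned, set $(\hat\jmath,\hat s)=(j,s)$.
> 3. Run $\mathrm{Screen}(4^{\hat\jmath},\hat s,b4^{\hat s})$ once more. If it aborts, output any arm.
> 4. Otherwise, let $h=\epsilon2^{-n}$ and pull each listed arm another $\lceil8h^{-2}\log(2b/\epsilon)\rceil$ times. Output the arm with the largest average of these rewards.
>
> At every time, recommend the output of the last completed epoch (any arm initially).

By Lemmas A.2 and A.3, line 2 uses at most
$$C\sum_{l\ge0}\omega_l4^l\,\epsilon^{-2}\log\frac e{\epsilon\omega_l}\cdot b4^{n-l}\le C_\delta4^n$$
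pulls, uniformly in $l_0$. Lines 3 and 4 also use at most $C_\delta4^n$ pulls, since the list has at most $b$ arms. We pad epoch $n$ with idle pulls to a deterministic length $\tau_\delta4^n$, where $\tau_\delta$ is an integer depending only on $\delta$.

## 4 Implications of the Main Theorems

### 4.1 Further Guarantees

The arms with mean at least $x$ form an initial interval of ranks. Theorem 2.1 therefore also compares the probabilities of reaching every reward level. For bounded reservoirs, this is a comparison of the distribution functions of the simple regret.

**Corollary 4.1 (average price).** *With $L_0=1$, for every $p\in(0,1)$, every reservoir and every $T\ge1$,*
$$\sum_{t\le T}\frac{\Pi_\delta(t)^p}t\le C_{\delta,p}\log(eT).$$

*Proof.* Write $\Pi^p=1+\int_1^\infty pL^{p-1}\mathbf 1\{\Pi>L\}\,dL$ and apply (1). ∎

If the optimal rank never drops abruptly, there are no exceptional horizons.

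**Corollary 4.2 (all horizons).** *If $\eta^\circ_{2t}\ge\eta^\circ_t/\kappa$ for all $t$, then $\mathbf{TSE}$ with $L_0=1$ satisfies $\sup_t\Pi_\delta(t)\le C_{\delta,\kappa}$. It does not need to know $\kappa$.*

The rank guarantee extends beyond Gaussian noise.

**Corollary 4.3 (sub-Gaussian noise).** *Suppose the arms are i.i.d., and each arm has its own centered $\zeta^2$-sub-Gaussian noise law, which may depend on its rank. Let $\eta^\circ_t$ still denote the Gaussian benchmark for $\lambda$. For every $L\ge1$, and all $t$ outside a set whose weights obey the bound in (1),*
$$\mathbb P\big(\gamma(\hat r_{t'})\le C_\delta\,\eta^\circ_t\big)\ge1-\delta\quad\text{for each }t'\ge Lt .$$

Corollaries 4.2 and 4.3 are proved in Appendix A.5.

### 4.2 Applications to Beta and Pareto Reservoirs

The orders in Table 1 hold for all $\eta\in(0,1)$ and $\zeta>0$, with constants depending only on $\alpha$.

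| Reservoir | $\lambda_v$ | Order of $S^\sharp(\eta)$ |
|---|---|---|
| Beta, $\alpha<1/2$ | $1-v^\alpha$ | $(1+\zeta^2)/\eta$ |
| Beta, $\alpha=1/2$ | $1-v^\alpha$ | $(1+\zeta^2m\log(em))/\eta$ |
| Beta, $\alpha>1/2$ | $1-v^\alpha$ | $1/\eta+\zeta^2\eta^{-2\alpha}$ |
| Pareto, $\alpha<1/2$ | $v^{-\alpha}$ | $1/\eta+\zeta^2\eta^{2\alpha-1}$ |
| Pareto, $\alpha\ge1/2$ | $v^{-\alpha}$ | $1/\eta+\zeta^{1/\alpha}$ |

*Table 1. Here $m=\log(e+\min(1,\zeta^2)/\eta)$.*

**Beta.** For $k\ge1$ we have $\nu_k(\rho)=1\wedge(\rho^\alpha+\zeta2^{-k})^{1/\alpha}$. Let $k^*$ be the last $k\ge1$ with $\zeta2^{-k}>\eta^\alpha$, or $0$ if there is none. Put $g_0=1$ and $g_k=4^k(1\wedge\zeta2^{-k})^{1/\alpha}$ for $1\le k\le k^*$.

The constraint $\nu_J(\rho)\le\eta$ forces $\rho\le\eta$ and $J>k^*$, so $G_k(\rho)\ge g_k/\eta$ for $k\le k^*$. Conversely, $\rho=2^{-1/\alpha}\eta$ and $J=k^*+2$ satisfy the constraint. For this choice, $G_k\le C_\alpha g_k/\eta$ when $k\le k^*$, and the last two terms are controlled by $G_{k+1}\le4G_k$. Lemma A.1 gives $S^\sharp(\eta)\asymp\Phi(g)/\eta$.

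For $k\ge1$, the terms $g_k$ grow geometrically while $\zeta2^{-k}>1$. Afterwards they decay geometrically, equal $\zeta^2$, or keep growing geometrically, according as $\alpha$ is below, equal to or above $1/2$. In the middle case, one plus the number of equal terms is of order $m$. Lemma A.1 now yields the first three rows.

**Pareto.** We have $\nu_k(\rho)=1$ if $2^k\le\zeta\rho^\alpha$. We have $\nu_k(\rho)\le2\rho$ if $k\ge1$ and $2^k\ge\zeta\rho^\alpha/(1-2^{-\alpha})$. Since $G_k\le4^k/\rho$, it follows that
$$S^\sharp(\eta)\asymp\inf_{\rho\le\eta}\big(1/\rho+\zeta^2\rho^{2\alpha-1}\big),$$
which gives the last two rows.

By (2), the saturation effect for Beta reservoirs and the abrupt Pareto transition at $t\asymp\zeta^{1/\alpha}$, both found in the upper bounds of [15], are properties of the optimal strategy. In the first four rows, $S^\sharp(\eta/A)\ge c_\alpha A^{c_\alpha}S^\sharp(\eta)$ for all $A\ge1$. With (2), this verifies the assumption of Corollary 4.2. For these reservoirs the price is therefore bounded uniformly in $t$ and $\zeta$.

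## Appendix A: Proofs

### A.1 Preliminary Lemmas

The following four lemmas are proved in Appendix B. The functional $\Phi$ is clearly monotone and homogeneous.

**Lemma A.1.** *We have $\Phi(w+w')\le2\Phi(w)+2\Phi(w')$. If $\kappa>1$ and $w'_k\le\sum_g\kappa^{-|k-g|}w_g$ for all $k$, then $\Phi(w')\le C_\kappa\Phi(w)$. In particular, $w'_k\le A\kappa^{-|k-k_0|}$ for all $k$ implies $\Phi(w')\le C_\kappa A$.*

**Lemma A.2.** *On $N$ items with 1-sub-Gaussian samples, each tournament uses at most $CN\xi^{-2}\log(e/\beta)$ samples. Each of the following holds with probability at least $1-\beta$.*

- (a) *$\mathrm{Best}$ returns an item whose mean is within $\xi$ of the largest.*
- (b) *Any item returned by $\mathrm{Last}$ has mean at most $4\xi$. Moreover, if item $j$ has mean at most $\xi$, then an item of index at least $j$ is returned.*

**Lemma A.3.** *$\mathrm{Screen}(K,J,B)$ uses at most $CB$ pulls, and a returned list has between $1$ and $B/4^J$ arms. Let $\mu^*$ be the largest mean in $\mathcal A_0$.*

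- (a) *Given the ranks, each arm with mean at least $\mu^*-2^{-J}/8$ is discarded with probability at most $2\epsilon$.*
- (b) *The probability of returning a leader with mean below $\mu^*-2^{-J}$ is at most $3\epsilon$.*
- (c) *There is a numerical $C_2\ge1$ with the following property. If $R\le K\rho\le4R$ and $B\ge C_2R^2\Psi_J(\rho)/\epsilon$, the abort probability is at most $4\epsilon$.*

For the last lemma, fix a reservoir, an arbitrary strategy, a time $t$, and an integer $J$ with $t<4^J$. Stop the strategy at time $t$ and append $4^J$ pulls of $\hat r_t$. Let $N_a$ be the total number of pulls of arm $a$, so that $\sum_aN_a\le2\cdot4^J$. Since the arms are i.i.d., we may label them in order of first use. Then only the arms $1,\dots,t+1$ appear.

For $x\in\mathbb R^{\mathbb N}$, let $\mathbb P^{a,x}$ be the law of the run when the reward sequence of arm $a$ is fixed to $x$ and everything else is unchanged. For $0\le k\le J$, define
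$$\bar p_k(x)=\sum_a\mathbb P^{a,x}(N_a\ge4^k),\qquad p_k=\max_{j\le k}8^{j-k}\bar p_j,\qquad \varrho(x)=\sum_a\mathbb P^{a,x}(\hat r_t=a).$$
The functions $\bar p_k$ and $p_k$ depend only on the coordinates $x_i$ with $i<4^k$. Write $\mathbb E_\theta$ for expectation over i.i.d. $\mathcal N(\theta,1)$ coordinates, and set
$$\sigma_k(\theta)=\mathbb E_\theta p_k,\qquad r(\theta)=\mathbb E_\theta\varrho .$$
The function $\sigma_0$ is a positive constant, and $v\mapsto r(\lambda_v)$ is the density of $\gamma(\hat r_t)$.

**Lemma A.4.** *The following hold.*

- (a) *$\sigma_k/8\le\sigma_{k+1}\le\sigma_k$ and $r\le\sigma_J$. Also $\sum_{k=0}^J4^k\int_0^1\sigma_k(\lambda_v)\,dv\le6\cdot4^J$.*
- (b) *$|\sigma_k'|\le13\cdot2^k\sigma_k$ and $|r'|\le13\cdot2^J\sigma_J$.*
- (c) *If $g\le k$ and $|\theta-y|\le2^{-g}$, then*
$$\big(\sigma_g(\theta)-\sigma_k(\theta)\big)^2\le e^{26+4^{k-g}}\sigma_g(y)\big(\sigma_g(y)-\sigma_k(y)\big).$$
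- (d) *If $\lambda$ varies by at most $2\epsilon2^{-J}$ on an interval $I$ with $|I|>0$, then $r(\lambda_v)\le(1+312\epsilon)/|I|$ for all $v\in I$.*

### A.2 The Informed Benchmark, Proof of Theorem 2.3

**Proposition A.5.** *There is a numerical $C_1\ge1$ with the following property. If $t<4^J$ and $V_t(\eta)>\beta>0$, then some $\rho\in(0,\eta]$ satisfies $\Psi_J(\rho)\le C_14^J/\beta$.*

*Proof.* Fix a strategy that succeeds with probability at least $\beta$, and use the notation of Lemma A.4. Put $c_0=e^{-13}/2$.

**Step 1: Selection of one target rank.** For $u>0$, let
$$\rho_u=\sup\{v\le\eta:\sigma_J(\lambda_v)>u\},\qquad Q(u)=\sum_{k=0}^J4^k\big|\{v:\sigma_k(\lambda_v)>c_0u\}\big|,$$
with $\sup\emptyset=0$. By Lemma A.4(a),
$$\int_0^\infty\rho_u\,du\ge\int_0^\eta r(\lambda_v)\,dv\ge\beta,\qquad\int_0^\infty Q(u)\,du\le\frac{6\cdot4^J}{c_0}.$$
Hence some $u$ has $\rho_u>0$ and $Q(u)\le6\cdot4^J\rho_u/(c_0\beta)$. Choose $\rho\in[\rho_u/2,\rho_u]$ with $\sigma_J(\lambda_\rho)>u$. Put $y=\lambda_\rho$ and $A=\sigma_J(y)$. Then $A>u$ and
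$$Q(u)\le C4^J\rho/\beta.\tag{3}$$

**Step 2: Nearby arms survive for a long time.** For $1\le g\le J$, let $k(g)$ be the largest $k\le J$ such that $\sigma_k\ge c_0A$ throughout $[y-2^{-g},y]$. By Lemma A.4(b), every $\theta$ in this interval satisfies
$$\sigma_g(\theta)\ge2c_0\sigma_g(y)\ge2c_0A.\tag{4}$$
Thus $m_g:=k(g)-g$ is nonnegative. Put $k(0)=m_0=0$.

Write $\nu_k=\nu_k(\rho)$. Consider the disjoint intervals $I_g=(\nu_{g+1},\nu_g)$ for $g<J$, and $I_J=(\rho,\nu_J)$. If $g\ge1$ and $v\in I_g$, then $\lambda_v\in[y-2^{-g},y]$, so $\sigma_{k(g)}(\lambda_v)>c_0u$. The same inequality holds for $g=0$, because $\sigma_0$ is constant. Therefore
$$\sum_{g=0}^J4^{g+m_g}|I_g|\le Q(u).\tag{5}$$

**Step 3: Few scales have a small $m_g$.** Fix $m\ge0$. Suppose that $m_g=m$, $g\ge1$ and $k:=g+m+1\le J$. By the definition of $k(g)$, some $\theta\in[y-2^{-g},y]$ has $\sigma_k(\theta)<c_0A$.

By (4) and $A\le\sigma_g(y)$, we have $\sigma_g(\theta)-\sigma_k(\theta)\ge c_0\sigma_g(y)$. Lemma A.4(c) then gives
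$$1-\frac{\sigma_k(y)}{\sigma_g(y)}\ge c_0^2e^{-26-4^{m+1}}.$$
By Lemma A.4(a) and (4), we also have
$$c_0A>\sigma_k(\theta)\ge8^{-m-1}\sigma_g(\theta)\ge8^{-m-1}c_0\sigma_k(y).$$
Thus $A/\sigma_k(y)\ge8^{-m-1}$. Multiplying the two lower bounds gives
$$\frac A{\sigma_{g+m+1}(y)}-\frac A{\sigma_g(y)}\ge e^{-C4^m}.$$

The sequence $(A/\sigma_k(y))_{k\le J}$ is nondecreasing and lies in $[0,1]$. When we sum the last inequality over $g$, each increment of this sequence is counted at most $m+1$ times. Allowing for the two excluded values $g=0$ and $g=J-m$, we get
$$\#\{g:m_g=m\}\le2+(m+1)e^{C4^m}\le e^{C'4^m}$$
for a numerical $C'$.

**Step 4: The entropy bound.** By Step 3, the weights $q_g=\exp(-(C'+1)4^{m_g})$ sum to at most $\sum_{m\ge0}e^{-4^m}<1$. Using them in the definition of $\Phi$, we obtain from (5) that
$$\Phi\big((4^g|I_g|)_g\big)\le CQ(u).$$
Since $\nu_k=\rho+\sum_{g\ge k}|I_g|$, we have
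$$\rho G_k(\rho)=4^{k-J}\,4^J\rho+\sum_{g\ge k}4^{k-g}\,4^g|I_g|.$$
Lemma A.1 and (3) give $\rho\Psi_J(\rho)\le C4^J\rho+CQ(u)\le C_14^J\rho/\beta$. ∎

*Proof of Theorem 2.3.* For part 2, take $J$ with $t<4^J\le4t$, and apply Proposition A.5 with $\beta=\delta$. Then $\Psi_J(\rho)\le4C_1t/\delta$. Since $G_J\le\Psi_J$, we also have $\nu_J(\rho)\le C_1\eta/\delta$.

For part 1, choose $\rho$ and $J$ with $\nu_J(\rho)\le\eta$ and $\Psi_J(\rho)\le2S^\sharp(\eta)$. Run $\mathrm{Screen}$ with $K=\lceil R/\rho\rceil$ and $B=C_2R^2\Psi_J(\rho)/\epsilon$, and recommend its leader. A top-$\rho$ arm is present except with probability $e^{-R}=\epsilon$. By Lemma A.3, with probability at least $1-8\epsilon$ a leader is returned and has mean at least $\lambda_\rho-2^{-J}$. Its rank is then at most $\nu_J(\rho)\le\eta$. ∎

### A.3 Analysis of the Procedure, Proof of Theorem 2.1

**Step 1: The scope to be tracked.** Put $M=C_1/\epsilon$. Call a rank $\rho$ *$s$-affordable* if $\Psi_s(\rho)\le M4^s$. The rank $1$ is $0$-affordable. Let $j(\rho)=\lceil\log_4(R/\rho)\rceil$, so that $R\le4^{j(\rho)}\rho\le4R$. Define $f(-1)=0$ and, for $J\ge0$,
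$$f(J)=\max\{j(\rho):\rho\text{ is $s$-affordable for some }s\le J\},\qquad d_J=f(J)-f(J-1)\ge0 .$$
Since $\Psi_s(\rho)\ge1/\rho$, the maximum exists and
$$\sum_{s\le J}d_s=f(J)\le J+C_\delta.\tag{6}$$
Proposition A.5 shows that
$$t<4^J\ \text{ and }\ V_t(\eta)>\epsilon\quad\Longrightarrow\quad4^{f(J)}\eta\ge R.\tag{7}$$

In Steps 2 and 3, fix $t<4^J$ and an epoch $n\ge J$ such that
$$d_s\le W_{n-s}\quad\text{for all }0\le s\le J.\tag{8}$$

**Step 2: The algorithm keeps up.** Since $\sum_l\omega_l<3$, all calls to $\mathrm{Last}$ in this epoch satisfy Lemma A.2(b), except with probability $3\epsilon$. We work on this event.

We claim that $\hat\jmath\ge f(s)$ after iteration $s$, for every $s\le J$. By induction, it suffices to treat the case where $f(s-1)\le\hat\jmath<f(s)$ before that iteration. Then $f(s)=j(\rho)$ for an $s$-affordable $\rho$. By (8), the item $f(s)$ lies in the window. By Lemma A.3(c), its abort probability is at most $4\epsilon$. So an item of index at least $f(s)$ is returned, which proves the claim.

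Every returned item has abort probability at most $16\epsilon$. The initial pair $(0,0)$ never aborts, because $\log(eb/\epsilon)\le b$. The run in line 3 therefore has scope $K\ge4^{f(J)}$ and abort probability at most $16\epsilon$.

**Step 3: Comparison with every informed strategy.** Condition on an outcome of line 2 as in Step 2. Fix $\eta$, and call the output a *success* if it is top-$\eta$. We may assume that $V_t(\eta)>\epsilon$, so that $K\eta\ge R$ by (7). With $h=\epsilon2^{-n}$ and $x=\lambda_\eta$, put
$$\eta^+=|\{v:\lambda_v>x+h\}|,\qquad\eta^-=|\{v:\lambda_v\ge x-h\}|.$$
Then $\eta^+\le\eta\le\eta^-$.

Line 4 has two properties. First, with probability at least $1-\epsilon$, it selects an arm whose mean is within $h$ of the best listed mean. Second, a listed arm with a larger or equal mean is at least as likely to be selected. This follows by exchanging the averaged noises of the two arms.

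Now condition also on the ranks of the $K$ arms. Let $K^\circ$ count the top-$\eta$ arms, and let $K^-$ count the arms with mean at least $x-h$. Let $P$ be the conditional probability of a success or an abort.

- Suppose $\mu^*>x+h$. If the best arm is listed and line 4 is accurate, the output has mean above $x$. Lemma A.3(a) gives $P\ge1-3\epsilon$.
- Suppose $\mu^*\le x+h$. As $h\le2^{-\hat s}/8$, Lemma A.3(a) applies to all top-$\eta$ arms. The number $Y$ of them that are never discarded has expectation at least $(1-2\epsilon)K^\circ$. Given a list with $Y\ge1$, the output is one of the at most $K^-$ listed arms of mean at least $x-h$, with probability at least $1-\epsilon$. Among these, the $Y$ top-$\eta$ arms are the most likely to be selected. So the success probability given the list is at least $(1-\epsilon)Y/K^-$.

In both cases $P\ge(1-3\epsilon)K^\circ/K^-$, with $0/0=0$. Moreover,
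$$\mathbb E[K^\circ/K^-]=\frac\eta{\eta^-}\,\mathbb P(K^-\ge1)\ge(1-\epsilon)\frac\eta{\eta^-}.$$
Subtracting the abort probability, we get
$$\mathbb P(\text{success})\ge\eta/\eta^--20\epsilon.\tag{9}$$

If $K\eta^+\ge R$, the first case has probability at least $1-\epsilon$, and so $\mathbb P(\text{success})\ge1-20\epsilon$.

If $K\eta^+<R$, then $\eta^+<\eta$, and (7) gives $V_t(\eta^+)\le\epsilon$, where $V_t(0)=0$. Applying Lemma A.4(d) with $I=(\eta^+,\eta^-)$ to an arbitrary strategy gives
$$V_t(\eta)\le\epsilon+(1+312\epsilon)\frac{\eta-\eta^+}{\eta^--\eta^+}\le\frac\eta{\eta^-}+313\epsilon.$$
By (9), the success probability is then at least $V_t(\eta)-333\epsilon$.

We finally include the failure probability of Step 2. Under (8), for every $\eta$, the output of epoch $n$ is top-$\eta$ with probability at least $V_t(\eta)-336\epsilon\ge V_t(\eta)-\delta$.

**Step 4: Counting the exceptional horizons.** For an integer $l\ge0$, call $J$ *$l$-good* if
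$$d_{J-m}\le\omega_{l+m}4^{l+m}\quad\text{for all }0\le m\le J.$$
The sequence $\omega_l4^l$ is nondecreasing and the $d_s$ are integers. So if $J$ is $l$-good, then (8) holds for every $n\ge J+l$. Epoch $J+l$ is complete by time $2\tau_\delta4^{J+l}$. Therefore
$$4^{J-1}\le t<4^J\ \text{ and }\ J\text{ is $l$-good}\quad\Longrightarrow\quad\Pi_\delta(t)\le8\tau_\delta4^l.\tag{10}$$

Let $J_T=\lfloor\log_4T\rfloor+1$. At most $f(J_T)/z$ of the increments $d_0,\dots,d_{J_T}$ exceed a given $z>0$. By (6), the number of $J\le J_T$ that are not $l$-good is therefore at most
$$\sum_{m\ge0}\frac{f(J_T)}{\omega_{l+m}4^{l+m}}\le C_\delta\,\frac{(1+|l-l_0|)^2}{4^l}\,\log(eT).$$
Each $J$ accounts for horizons of total weight $\sum_{4^{J-1}\le t<4^J}1/t\le3$.

For $L\ge8\tau_\delta$, take the largest $l$ with $8\tau_\delta4^l\le L$ to obtain (1). For smaller $L$, (1) follows from $\sum_{t\le T}1/t\le\log(eT)$. ∎

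### A.4 Optimality of the Exceptional Fraction, Proof of Theorem 2.2

Let $D=3\lceil C_3L\rceil$, where $C_3$ is a large numerical constant, and let $t_n=4^{nD}$. For $n\ge1$ we will choose an integer
$$k_n\in\mathcal K_n=\big((n-1)D+D/3,\ (n-1)D+2D/3\big].$$
Starting from $\pi_0=1$ and $x_0=0$, set
$$\pi_n=\pi_{n-1}4^{k_n}/t_n,\qquad x_n=x_{n-1}+2^{-k_n}.$$
Define $\lambda_v=x_n$ for $v\in(\pi_{n+1},\pi_n]$. This reservoir has values in $[0,1]$. Its truncation $\lambda^{(n)}=\lambda\wedge x_n$ depends only on $k_1,\dots,k_n$.

**Step 1: An informed strategy reaches rank $\pi_n$ in time $O(t_n)$.** Take $\rho=\pi_n$. Then $\nu_{k_n+1}(\rho)=\pi_n$ and $G_{k_n+1}(\rho)=4^{k_n+1}\le t_n$.

For $k\le k_n$, let $m\ge1$ be the least index with $k\le k_m$. Then $\nu_k(\rho)\le\pi_{m-1}$, so
$$G_k(\rho)\le4^{k-k_m}\,t_m\pi_m/\pi_n .$$
We have $t_{m+1}\pi_{m+1}\ge4^{D/3}t_m\pi_m$ and $k_{m+1}-k_m\le4D/3$. It follows that $G_k(\rho)\le t_n4^{-(k_n-k)/4}$.

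Lemma A.1 gives $S^\sharp(\pi_n)\le Ct_n$. By Theorem 2.3, there is a numerical integer $C_4$ such that, for any choice of the $k_m$,
$$V_t(\pi_n)\ge3/4\quad\text{for all }t\ge C_4t_n.\tag{11}$$

**Step 2: A scale that the learner neglects.** Put $T_n=\lceil4LC_4\rceil t_n$. Suppose $k_1,\dots,k_{n-1}$ have been chosen, and write $\pi=\pi_{n-1}$ and $x=x_{n-1}$. Apply Lemma A.4 to the given strategy at time $T_n$, in the reservoir $\lambda^{(n-1)}$, with $T_n<4^J\le4T_n$. Part (a) gives
$$\pi\sum_{j\le J}4^j\sigma_j(x)\le24T_n.\tag{12}$$
Hence some $k\in\mathcal K_n$ satisfies $\pi4^k\sigma_k(x)\le72T_n/D$. Choose $k_n=k$. Put $\Delta=2^{-k}$ and $\chi=4^k/t_n\le4^{-D/3}$. By part (b),
$$\pi\chi\,\sigma_k(x+\Delta)\le CL/D.\tag{13}$$

**Step 3: Arms planted at that scale are missed.** Call an arm *eligible* if its rank is at most $\pi$, and *marked* if its rank is at most $\pi_n=\pi\chi$. We keep the appended pulls of Lemma A.4. Let $E$ be the event that some marked arm is pulled at least $4^k$ times. It contains the event $\{\gamma(\hat r_{T_n})\le\pi_n\}$.

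Let $\mathbf P_0$ be the law of the run under $\lambda^{(n-1)}$. Let $\mathbf P_1$ be obtained from it by adding $\Delta$ to the first $4^k-1$ rewards of every marked arm. Runs under $\mathbf P_1$ and under $\lambda^{(n)}$ can be coupled to agree until $E$ occurs. So $E$ has the same probability under both.

Let $\mathcal F$ be generated by the history and the set of eligible arms. Under $\mathbf P_0$, given $\mathcal F$, the eligible arms are marked independently with probability $\chi$. Let $\Lambda_{a,i}$ be the likelihood ratio of mean $x+\Delta$ against mean $x$ for the first $i$ rewards of arm $a$. Put $\Lambda_a=\Lambda_{a,N_a\wedge(4^k-1)}$. On $\mathcal F$, the density of $\mathbf P_1$ with respect to $\mathbf P_0$ is
$$Z=\prod_{a\text{ eligible}}(1-\chi+\chi\Lambda_a).$$
Under $\mathbf P_1$, given $\mathcal F$, an eligible arm is marked with probability $\chi\Lambda_a/(1-\chi+\chi\Lambda_a)\le2\chi\Lambda_a$. A union bound and (13) give
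$$\mathbf P_1(E,\ Z\le2)\le4\chi\,\mathbf E_0\sum_{a\text{ eligible}}\Lambda_a\mathbf 1\{N_a\ge4^k\}\le4\chi\pi\,\sigma_k(x+\Delta)\le CL/D.$$

It remains to bound $\mathbf P_1(Z>2)$. For an eligible arm, $\Lambda_a-1$ is the sum over $1\le i<4^k$ of the martingale differences $\mathbf 1\{N_a\ge i\}(\Lambda_{a,i}-\Lambda_{a,i-1})$. Hence it is centered, and
$$\mathbf E_0\sum_{a\text{ eligible}}(\Lambda_a-1)^2=(e^{\Delta^2}-1)\sum_{1\le i<4^k}\mathbf E_0\sum_{a\text{ eligible}}\mathbf 1\{N_a\ge i\}\Lambda_{a,i-1}^2 .$$
For $4^j\le i<4^{j+1}$ with $j<k$, the last expectation is at most
$$\pi e^{(i-1)\Delta^2}\sigma_j(x+2\Delta)\le e^{14}\pi\sigma_j(x),$$
by a Gaussian change of measure and Lemma A.4(b). By (12), the whole sum is at most $C\Delta^2T_n$.

Since $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$, we deduce
$$\mathbf E_0[-\log Z]\le C\chi^2\Delta^2T_n=C\chi T_n/t_n\le CL4^{-D/3}.$$
Finally, $\mathbf P_1(Z>2)\le2\big(\mathbf P_1(Z>2)-\mathbf P_0(Z>2)\big)$. Pinsker's inequality bounds this by $C\sqrt{L4^{-D/3}}$.

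**Step 4: Conclusion.** The reservoirs $\lambda$ and $\lambda^{(n)}$ differ uniformly by at most $2^{1-k_{n+1}}$. The Kullback–Leibler divergence between the corresponding joint laws of the ranks and the first $T_n$ steps is therefore at most $2T_n4^{-k_{n+1}}\le CL4^{-D/3}$. By Step 3 and Pinsker's inequality, under $\lambda$ and for every $n$,
$$\mathbb P\big(\gamma(\hat r_{T_n})\le\pi_n\big)\le CL/D+C\sqrt{L4^{-D/3}}<1/2,$$
provided $C_3$ is large enough.

By (11) and $\delta\le1/4$, every $t\in[C_4t_n,2C_4t_n]$ has $\Pi_\delta(t)\ge T_n/t\ge2L$. These intervals are disjoint and each has weight at least $1/2$. There are $(1+o(1))\log T/(D\log4)$ of them below $T$. Since $D\le CL$, the theorem follows. ∎

### A.5 Proofs of Corollaries 4.2 and 4.3

Choose $s\le J$ and an $s$-affordable $\rho$ with $j(\rho)=f(J)$. Then
$$\nu_s(\rho)\le M\rho\le4MR\,4^{-f(J)}.\tag{14}$$
By Theorem 2.3, $\eta^\circ_t\le4MR\,4^{-f(J)}$ for $t\ge CM4^J$. By (7), $\eta^\circ_t\ge R\,4^{-f(J)}$ for $t<4^J$.

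*Corollary 4.2.* For $J\ge2$, these two bounds give
$$4^{d_J}\le4M\,\eta^\circ_{4^{J-2}}\big/\eta^\circ_{\lceil CM\rceil4^J}\le C_{\delta,\kappa}.$$
Also $d_0,d_1\le C_\delta$ by (6). So every $J$ is $l$-good for some $l$ depending only on $\delta$ and $\kappa$, and (10) applies. ∎

*Corollary 4.3.* The proofs of Lemmas A.2 and A.3 use only sub-Gaussian tail bounds, once we condition on the noise laws as well as the ranks. Step 2 of Appendix A.3 and the count in Step 4 are therefore unchanged.

Under (8), except with probability $23\epsilon$, the final scope contains a top-$\rho$ arm, its best arm is listed, and line 4 is accurate. The output then has mean at least $\lambda_\rho-h\ge\lambda_\rho-2^{-s}$. By (14), its rank is at most $4M\eta^\circ_t$ for $t<4^J$. ∎

## Appendix B: Proofs of Technical Lemmas

*Proof of Lemma A.1.* For the first claim, average weight vectors for $w$ and $w'$, and use $\log(2e/q)\le2\log(e/q)$.

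For the second, given weights $q$ for $w$, put $q'_k=\frac13\sum_g2^{-|k-g|}q_g$. These weights sum to at most $1$, and $\log(e/q'_k)\le(3+|k-g|)\log(e/q_g)$ for every $g$. The claim follows with $C_\kappa=\sum_{i\in\mathbb Z}(3+|i|)\kappa^{-|i|}$. For the last claim, take $w$ with a single nonzero entry. ∎

*Proof of Lemma A.2.* Round $i$ samples at most $4N2^{-i}$ items, each at most $C\xi^{-2}(16/9)^i\log(2^{i+3}/\beta)$ times. Summing over $i$ gives the cost. Note that $2\sum_{i\ge1}\xi_i=\xi$.

For (a), follow the path from a best item to the root of the tournament. All estimates along this path are accurate, except with probability $\beta/2$. The mean of the survivor on the path then drops by at most $2\xi_i$ in round $i$.

For (b), follow the path from the last item $j$ with mean at most $\xi$, if there is one, and suppose the estimates along it are accurate. We claim that after round $i$ the survivor has index at least $j$ and mean at most $\xi+2\sum_{i'\le i}\xi_{i'}$. Indeed, if the previous survivor is the later item of its pair, it is kept. Otherwise it can only be replaced by a later item that passes the test, and such an item obeys the same bound.

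The last survivor thus has mean at most $2\xi$. If the final estimate is accurate, an item of mean at most $2\xi$ is returned, and an item of mean above $4\xi$ is not. ∎

*Proof of Lemma A.3.* An executed stage costs at most $Cw_k\log(e/\beta_k)$ pulls, so the total is at most $CB$. Over the executed stages, $\sum_kw_k\le B$ and $\sum_k\beta_k\le\epsilon$. The first of these bounds the size of the list. The list is nonempty because the leader is always kept. Each $\overline X_a$ is within $2^{-k}/16$ of its mean, except with conditional probability $\beta_k$.

(a) An arm with mean at least $\mu^*-2^{-k}/8$ is kept at stage $k$ whenever its estimate and the leader's estimate are accurate. Sum the conditional failure probabilities $2\beta_k$ over the executed stages.

(b) Combine (a), applied to the best arm, with Lemma A.2(a) at stage $J$.

(c) Let $a^*$ be the arm of smallest rank in $\mathcal A_0$. Let $E_k$ be the event that $\gamma(a^*)\le\rho$, that stages $0,\dots,k-1$ are executed, and that $a^*\in\mathcal A_k$. Put $z_k=w_k\mathbf 1_{E_k}$.

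On $E_k$, consider an arm with mean below $\lambda_\rho-2^{-k-1}$. It survives stage $k$ only if the choice of leader, the leader's estimate or its own estimate fails. This has conditional probability at most $3\beta_k\le1/16$. The expected number of other arms in $\mathcal A_0$ is $K\nu_{k+1}(\rho)$. Therefore
$$\mathbb Ez_0\le K\rho\,G_0(\rho),\qquad\mathbb Ez_{k+1}\le K\rho\,G_{k+1}(\rho)+\tfrac14\mathbb Ez_k .$$
Thus $\mathbb Ez_k\le4R\sum_{g\le k}4^{g-k}G_g(\rho)$. By Lemma A.1, there are deterministic weights $q_k$ with sum at most $1$ such that
$$\sum_k\mathbb Ez_k\log(e/q_k)\le CR\,\Psi_J(\rho).$$

The inequality $\log z\le z/e$ gives
$$w_k\log\frac e{\beta_k}\le w_k\log\frac e{\epsilon q_k}+\frac{q_kB}e .$$
So an abort at stage $k$ on the event $E_k$ implies $\sum_iz_i\log(e/(\epsilon q_i))\ge B/2$. By Markov's inequality, this has probability at most $CR^2\Psi_J(\rho)/B$, which is at most $\epsilon$ if $C_2$ is large.

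Any other abort requires that $\gamma(a^*)>\rho$ or that $a^*$ was discarded. These events have probabilities at most $\epsilon$ and $2\epsilon$. ∎

*Proof of Lemma A.4.* (a) We have $p_{k+1}=\max(p_k/8,\bar p_{k+1})$ and $\bar p_{k+1}\le\bar p_k\le p_k$. Hence $p_k/8\le p_{k+1}\le p_k$ pointwise. The appended pulls give $\varrho\le\bar p_J\le p_J$. Moreover,
$$\sum_k4^k\int_0^1\mathbb E_{\lambda_v}\bar p_k\,dv=\mathbb E\sum_a\sum_k4^k\mathbf 1\{N_a\ge4^k\}\le\tfrac43\cdot2\cdot4^J .$$
Replacing $\bar p_k$ by $p_k$ at most doubles this sum, because $\sum_{k\ge j}4^k8^{j-k}=2\cdot4^j$.

(b) Since $p_k$ is bounded, we may differentiate the Gaussian density:
$$\sigma_k'(\theta)=\mathbb E_\theta[p_k\Sigma_k],\qquad\Sigma_k=\sum_{1\le i<4^k}(x_i-\theta)=\sum_{j=0}^{k-1}\sqrt3\,2^jU_j .$$
Here $U_j$ is the standardized sum of the coordinates $4^j\le i<4^{j+1}$. It is standard normal and independent of $p_j$. By Hölder's inequality, $p_k\le p_j$ and (a),
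$$\mathbb E_\theta[p_k|U_j|]\le\sigma_k^{3/4}\big(\mathbb E_\theta[p_jU_j^4]\big)^{1/4}=\sigma_k^{3/4}(3\sigma_j)^{1/4}\le3^{1/4}8^{(k-j)/4}\sigma_k .$$
Summing over $j$, we get
$$\mathbb E_\theta[p_k|\Sigma_k|]\le3^{3/4}\,2^k\sigma_k\sum_{m\ge1}2^{-m/4}\le13\cdot2^k\sigma_k .$$
Since $t<4^J$, the function $\varrho$ depends only on the coordinates $i<4^J$. Thus $|r'|=|\mathbb E_\theta[\varrho\Sigma_J]|\le\mathbb E_\theta[p_J|\Sigma_J|]\le13\cdot2^J\sigma_J$.

(c) Let $\Lambda$ be the likelihood ratio of $\theta$ against $y$ for the first $4^k-1$ coordinates. Since $0\le p_g-p_k\le p_g$, the Cauchy–Schwarz inequality gives
$$\big(\mathbb E_y[(p_g-p_k)\Lambda]\big)^2\le\mathbb E_y[p_g-p_k]\ \mathbb E_y[p_g\Lambda^2].$$
The last factor equals $e^{(4^k-1)(\theta-y)^2}\sigma_g(2\theta-y)$. By (b), it is at most $e^{4^{k-g}+26}\sigma_g(y)$.

(d) For $v,v'\in I$, part (b) gives
$$r(\lambda_v)\le r(\lambda_{v'})+26\epsilon e^{26\epsilon}\sigma_J(\lambda_{v'})\le r(\lambda_{v'})+52\epsilon\,\sigma_J(\lambda_{v'}).$$
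Integrate over $v'\in I$, using $\int_0^1r(\lambda_{v'})\,dv'=1$ and $\int_0^1\sigma_J(\lambda_{v'})\,dv'\le6$. ∎
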